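# Laplacian-Aided Policy Optimization with $\tilde O(\epsilon^{-2})$ Trajectories in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Gao, Pei and Huang (2020) showed that momentum-based policy gradient methods find an $\epsilon$-stationary policy from $\tilde O(\epsilon^{-3})$ trajectories. We lower the exponent to $2$, which is optimal, with no explicit dependence on the number $d$ of parameters. The place of $d$ is taken by a bound $M_\Delta$ on the Laplacian of the log-policy. This bound is always $O(d)$, and it is an absolute constant for log-linear softmax policies and for a class of two-layer networks of any width.

Our first method, LA-RPO, uses $\tilde O((1+M_\Delta)\epsilon^{-2})$ trajectories under weaker assumptions than those of Huang et al. It makes logarithmically many calls to a maximization oracle, and its output has a small slope toward every other parameter, however distant. Our second method, RR-PG, is a single-loop, polynomial-time policy gradient method. It uses $\tilde O(\sqrt{1+M_\Delta}\,\epsilon^{-2})$ trajectories when the importance weights are bounded.

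## 1. Introduction

Policy gradient methods (Williams, 1992) maximize the expected return $J(\theta)$ of a policy with parameter $\theta\in\mathbb R^d$. Since $J$ is nonconcave, they are compared by the number of trajectories needed to reach $\mathbb E\|\nabla J(\theta)\|\le\epsilon$. Plain stochastic ascent needs $O(\epsilon^{-4})$, and variance reduction brings this to $O(\epsilon^{-3})$ (Shen et al., 2019; Xu et al., 2020).

Huang et al. (2020) obtained $\tilde O(\epsilon^{-3})$ with one trajectory per iteration, for smooth log-policies and importance weights of bounded variance. Salehkaleybar et al. (2022) and Paczolay et al. (2024) reached the same exponent with no condition on the weights.

**Table 1.** Trajectories needed for an $\epsilon$-stationary point. Constants other than $d$ and $M_\Delta$ are suppressed.

| Algorithm | Reference | Sample complexity | Weights | Polynomial time |
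|---|---|---|---|---|
| IS-MBPG, HA-MBPG | Huang et al. (2020) | $\tilde O(\epsilon^{-3})$ | bounded variance | yes |
| DEF-PG | Paczolay et al. (2024) | $O(\epsilon^{-3})$ | no condition | yes |
| RT-PG | Montenegro et al. (2026) | $\tilde O(\epsilon^{-2})$ times a factor growing with $d$ | bounded variance | yes |
| LA-RPO | Theorem 1 | $\tilde O((1+M_\Delta)\epsilon^{-2})$ | bounded variance | needs an oracle |
| RR-PG | Theorem 2 | $\tilde O(\sqrt{1+M_\Delta}\,\epsilon^{-2})$ | bounded | yes |

The known $\epsilon^{-3}$ lower bounds count derivative evaluations (Arjevani et al., 2023; Chen et al., 2026) or hide states and actions from the learner (Paczolay et al., 2024). They leave room for methods that reuse stored trajectories. The closest work to ours is that of Montenegro et al. (2026), who reach the exponent $2$ in this way. They control the bias of reuse by covering the parameter space, so their bound depends on $d$. In supervised learning, Foster et al. (2018) give dimension-free gradient bounds for generalized linear models, but these grow with the norm of the parameter.

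We obtain the exponent $2$ with no covering argument, no norm constraint, and no linear structure in the policy.

### Contributions

1. We give a Laplacian-aided regularized policy optimization method (LA-RPO). Under the assumptions of Huang et al., it improves their rate in the number $N$ of trajectories from $\tilde O(N^{-1/3})$ to $\tilde O(N^{-1/2})$. The dimension enters only through $M_\Delta$, and the guarantee is stronger than stationarity.
2. We give a reweighted replay policy gradient method (RR-PG). For bounded weights it attains the rate $\tilde O(N^{-1/2})$ in polynomial time, using first derivatives only.
3. We prove that the exponent $2$ is optimal. For the stronger guarantee of LA-RPO, the linear dependence on $M_\Delta$ is optimal too.

Section 3 credits the earlier ideas behind each method.

### Notations

$\|\cdot\|$ is the Euclidean or spectral norm, and $\Delta=\operatorname{tr}\nabla^2$ is the Laplacian in $\theta$. We write $[x]_b=\max\{-b,\min\{x,b\}\}$. The letter $\xi$ denotes a standard Gaussian vector in $\mathbb R^d$, and $\mathcal T_tF(\theta)=\mathbb E_\xi F(\theta+\sqrt t\,\xi)$. The notation $\tilde O$ hides logarithms, none of which involves $d$ explicitly.

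## 2. Background

### 2.1 Reinforcement Learning

Consider a Markov decision process (MDP) with unknown dynamics, rewards $\mathcal R(s,a)\in[-R,R]$, discount $\gamma\in(0,1)$ and horizon $H$. A known family of policies $\pi_\theta(a|s)$ generates trajectories $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$. The objective is
$$J(\theta)=\mathbb E_{\pi_\theta}\sum_{h<H}\gamma^h\mathcal R(s_h,a_h).$$
Besides the gradient norm, we study the *global slope*
$$\mathsf S(\theta)=\sup_{\theta'\ne\theta}\frac{(J(\theta')-J(\theta))_+}{\|\theta'-\theta\|}\ \ge\ \|\nabla J(\theta)\|.$$
Points with $\mathsf S(\theta)\le\epsilon$ are those whose existence is asserted by the variational principle of Ekeland (1974).

### 2.2 Off-Policy Policy Gradient

Fix a known behavior policy $\mu$ with $\pi_\theta(\cdot|s)\ll\mu(\cdot|s)$ for all $\theta$ and $s$. Let $P$ be its trajectory law, and write $PF=\int F\,dP$. Define
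$$w_h(\tau|\theta)=\prod_{i\le h}\frac{\pi_\theta(a_i|s_i)}{\mu(a_i|s_i)},\qquad f(\tau|\theta)=\sum_{h<H}\gamma^h\mathcal R(s_h,a_h)\,w_h(\tau|\theta),\qquad g=\nabla f .$$
Then $Pf(\cdot|\theta)=J(\theta)$. Our methods draw independent batches $\mathcal B_1,\mathcal B_2,\dots$, each consisting of $n$ independent trajectories from $P$. We write $\hat P_j$ for the average over $\mathcal B_j$.

## 3. Policy Optimization with Trajectory Reuse

### 3.1 Laplacian-Aided Regularized Policy Optimization

For $\omega>0$ put $q=\omega f-\frac12\Delta f$. Lemma 3 shows that $J$ is a mixture of Gaussian smoothings of $Pq$. We estimate each smoothing from a batch, with a clipping level proportional to the smoothing radius:
$$\hat J_k(\theta)=\int_0^\infty e^{-\omega t}\;\mathbb E_\xi\,\hat P_k\big[q(\cdot\,|\,\theta+\sqrt t\,\xi)\big]_{b_k\sqrt t}\;dt .\tag{1}$$

> **Algorithm 1: LA-RPO**
>
> **Input:** $\theta_1$, $n$, $K$, $\lambda_1$, $\omega$.
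>
> **For** $k=1,\dots,K$:
> 1. Draw $\mathcal B_k$. Set $\lambda_k=2^{k-1}\lambda_1$ and $b_k=n\lambda_k\sqrt\omega/20$.
> 2. Choose $\theta_{k+1}\in\arg\max_\theta\big\{\hat J_k(\theta)-\sum_{j\le k}\lambda_j\|\theta-\theta_j\|^2\big\}$.
>
> **Output:** $\hat\theta=\theta_{K+1}$.

Since $\hat J_k$ is bounded and continuous, a maximizer exists. We take a measurable one.

The outer loop is the recursive regularization that Allen-Zhu (2018) and Foster et al. (2019) use for convex problems. We analyze it without convexity, in the manner of the variational principle of Borwein and Preiss (1987). Combining clipping with Gaussian PAC-Bayes bounds follows Catoni and Giulini (2017). Nakakita (2024) used a Laplacian expansion to derandomize such bounds for logistic regression. The new step is Lemma 4, which bounds the *increments* of the error of (1) on all of $\mathbb R^d$ from second moments alone.

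### 3.2 Reweighted Replay Policy Gradient

The second method runs noisy gradient ascent on $\mathcal B_1$. Each stored trajectory carries a scalar that corrects the bias caused by reuse. The scalars of one batch are trained against the next batch, whose gradient estimate is released with twice the noise variance.

> **Algorithm 2: RR-PG**
>
> **Input:** $\theta_1$, $n$, $m$, $\eta$, $(\beta_j,\sigma_j)_{j\le m}$. Draw $\mathcal B_1,\dots,\mathcal B_m$ and set $v_1^j\equiv0$.
>
> **For** $t=1,\dots,n$:
> 1. For $j\le m$, compute $u_t^j=\hat P_j\big\{(1+[v_t^j]_3)\,g(\cdot|\theta_t)\big\}$ and $y_t^j=u_t^j+\sigma_j\xi_t^j$, with fresh $\xi_t^j$.
> 2. For $j<m$, set $v_{t+1}^j(\tau)=v_t^j(\tau)+\beta_j\langle g(\tau|\theta_t),\,y_t^{j+1}-y_t^j\rangle$. Keep $v^m_{t+1}\equiv0$.
> 3. Set $\theta_{t+1}=\theta_t+\eta y_t^1$.
>
> **Output:** $\theta_\zeta$, with $\zeta$ uniform on $\{1,\dots,n\}$.

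Step 2 defines $v_t^j$ on all trajectories, but only its values on $\mathcal B_j$ need to be stored.

Gribelyuk et al. (2026) showed that privacy combined with learned sample weights answers $k$ adaptive scalar queries to accuracy $\epsilon$ from $\tilde O(\sqrt k/\epsilon+\epsilon^{-2})$ samples. Lemma 5 is a vector-valued, mean-square counterpart of their theorem. We prove it directly, because we need the error to be Gaussian noise plus a bias whose norm is free of $d$.

Related ideas are private reweighting (Hardt and Rothblum, 2010), information bounds on adaptive bias (Russo and Zou, 2016), and the energy inequality for the least-mean-squares filter (Hassibi et al., 1996). Charging isotropic noise to the trace of the Hessian is familiar from private optimization (Ma et al., 2022).

## 4. Convergence Analysis

This section states the results. The proofs are in Appendix A.

**Assumption 1.** $\log\pi_\theta(a|s)$ is $C^2$ in $\theta$, with $\|\nabla\log\pi_\theta\|\le M_g$ and $\|\nabla^2\log\pi_\theta\|\le M_h$, where $M_g,M_h>0$.

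Let $M_\Delta$ be any bound on $|\Delta\log\pi_\theta(a|s)|$. This is not a further assumption, since $dM_h$ is always such a bound.

**Assumption 2.** $\operatorname{Var}_P\,w_{H-1}(\cdot|\theta)\le W$ for all $\theta$.

**Assumption 3** (for RR-PG only). $w_h(\tau|\theta)\le\bar W$ for all $h$, $\tau$ and $\theta$.

Assumption 1 is that of Huang et al. They also bound the variance of the weights between every pair of policies, which gives Assumption 2 with $\mu=\pi_{\theta_1}$. For a finite action set $\mathcal A$, the uniform policy $\mu$ satisfies Assumptions 2 and 3 with $W=\bar W=|\mathcal A|^H$.

Set
$$B=\frac R{1-\gamma},\quad G=\frac{RM_g}{(1-\gamma)^2},\quad L=\frac{2RM_g^2}{(1-\gamma)^3}+\frac{RM_h}{(1-\gamma)^2},\quad \kappa=\frac{2RM_g^2}{(1-\gamma)^3}+\frac{RM_\Delta}{(1-\gamma)^2}.$$

**Proposition 1.** *Under Assumption 1, $J$ is $C^2$, its first two derivatives commute with $P$, and*
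$$|J|\le B,\qquad\|\nabla J\|\le G,\qquad\|\nabla^2J\|\le L,\qquad|\Delta J|\le\kappa .$$
*Assumption 2 then gives $Pf^2\le(W+1)B^2$ and $P(\Delta f)^2\le(W+1)\kappa^2$ at every $\theta$. Assumption 3 gives $\|g\|\le\bar G:=\bar WG$.*

**Proposition 2.** *Let $\pi_\theta(a|s)\propto\exp\ell_\theta(s,a)$ on a finite action set, with $\ell$ of class $C^2$. Suppose $\|\nabla\ell\|\le c_1$ and $\max\{\|\nabla^2\ell\|,|\Delta\ell|\}\le c_2$. Then one may take $M_g=2c_1$ and $M_h=M_\Delta=c_1^2+2c_2$.*

For features with $\|\phi\|\le1$, this covers two examples.

- Log-linear policies $\ell=\langle\theta,\phi(s,a)\rangle$, including tabular softmax, have $M_\Delta=1$ in every dimension.
- Two-layer networks $\ell=\sum_i\nu_i(a)\tanh\langle\theta^{(i)},\phi(s)\rangle$ with a fixed outer layer satisfying $\sum_i|\nu_i(a)|\le1$ have $M_\Delta=3$, for every width and input dimension. Their logits are bounded, so they also meet all the assumptions of Huang et al.

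### 4.1 Convergence Analysis of LA-RPO

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $n\ge1$. Put $\alpha=54\sqrt{(W+1)B\kappa/n}$, and run Algorithm 1 with*
$$\omega=\frac{\kappa}{2B},\qquad\lambda_1=\frac{\alpha^2}{2B},\qquad K=1+\lceil\log_2(1+Ln/\kappa)\rceil .$$
*It uses $Kn$ trajectories, and*
$$\mathbb E\|\nabla J(\hat\theta)\|\le\mathbb E\,\mathsf S(\hat\theta)\le600\,K\sqrt{\frac{(W+1)B\kappa}{n}} .$$

**Remark 1.** The sample complexity is
$$\tilde O\left(\frac{(W+1)R^2}{\epsilon^2}\Big(\frac{M_g^2}{(1-\gamma)^4}+\frac{M_\Delta}{(1-\gamma)^3}\Big)\right).$$
No maximizer of $J$ is assumed to exist.

**Remark 2.** A small global slope also excludes strict saddles. Suppose $\nabla^2J$ is $\rho$-Lipschitz. Averaging the Taylor expansions at $\theta\pm re$, for a unit vector $e$, gives $e^\top\nabla^2J(\theta)e\le2\mathsf S(\theta)/r+\rho r/3$. Optimizing over $r$ gives $\lambda_{\max}(\nabla^2J(\theta))\le2\sqrt{\rho\,\mathsf S(\theta)}$.

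### 4.2 Convergence Analysis of RR-PG

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $n\ge2$. Run Algorithm 2 with*
$$m=1+\lceil\log_2n\rceil,\quad\beta_j=\frac{2^{1-j}}{\bar G^2},\quad\sigma_j^2=\frac{1024\,m}{n\beta_j},\quad\eta=\min\Big\{\frac1L,\ \frac1{16\bar G}\sqrt{\frac B{m\kappa}}\Big\}.$$
*It uses $mn$ trajectories and $mn^2$ evaluations of $g$, and*
$$\mathbb E\|\nabla J(\theta_\zeta)\|^2\le\frac{4BL+128\,\bar G\sqrt{mB\kappa}+3300\,m^2\bar G^2}{n}.$$

**Remark 3.** The sample complexity is $\tilde O\big((BL+\bar G\sqrt{B\kappa}+\bar G^2)\epsilon^{-2}\big)$. It is independent of $d$ in both examples above, and it grows at most like $\sqrt d$ in general. The number of gradient evaluations is $\tilde O(\epsilon^{-4})$, so the oracle lower bounds cited in Section 1 are respected.

### 4.3 Lower Bounds

**Theorem 3.** *There are absolute constants $c,C>0$ and policy classes with $H=2$, $\gamma=\frac12$, $R=1$, $\max\{M_g,M_h,W,\bar W\}\le C$ and $M_\Delta=Cd$ for which the following holds. Let any algorithm collect $N\ge\max\{2,d\}$ trajectories with adaptively chosen policies and return $\hat\theta$.*

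1. *For one such class with $d=1$, some MDP has $\mathbb E\|\nabla J(\hat\theta)\|\ge c/\sqrt N$.*
2. *For one such class in each dimension $d$, some MDP has $\mathbb E\,\mathsf S(\hat\theta)\ge c\sqrt{M_\Delta/N}$.*

**Remark 4.** Theorems 1 and 2 are therefore optimal in $\epsilon$ up to logarithms, and the slope bound of Theorem 1 is also optimal in $M_\Delta$. We do not claim optimality in $W$, $\bar W$ or $1-\gamma$.

## 5. Conclusion

Under the assumptions of Huang et al., $\tilde O(\epsilon^{-2})$ trajectories suffice, and the cost of reusing them is governed by the Laplacian of the log-policy.

The results have limits. Both methods store their data and use the problem constants. The weight bounds can be exponential in $H$, as in earlier work. If $M_\Delta$ is large compared with $1/\epsilon$, the $\epsilon^{-3}$ bounds can still be smaller. Finally, LA-RPO is not known to be efficient, and we leave open whether its rate can be reached in polynomial time under Assumptions 1 and 2 alone.

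## A. Supplementary Materials

We use two standard inequalities.

**Lemma 1** (Donsker–Varadhan). *For probability measures $\mathbb P,\mathbb Q$ and bounded measurable $F$,* $\ \mathbb E_{\mathbb P}F\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^F$.

**Lemma 2** (Pinelis, 1994, Theorem 3.5). *The mean $e$ of $n$ independent centered random vectors of norm at most $2\bar G$ satisfies $\Pr(\|e\|\ge x)\le2\exp(-nx^2/(8\bar G^2))$.*

Integrating this tail gives $\mathbb E\exp(n\|e\|^2/(16\bar G^2))\le3$.

*Proof of Proposition 1.* Let $l_h=\sum_{i\le h}\log\pi_\theta(a_i|s_i)$. Then $\nabla w_h=w_h\nabla l_h$ and $\nabla^2w_h=w_h(\nabla l_h\nabla l_h^\top+\nabla^2l_h)$. Hence $\|\nabla w_h\|\le(h+1)M_gw_h$ and
$$\|\nabla^2w_h\|\le\big((h+1)^2M_g^2+(h+1)M_h\big)w_h,\qquad|\Delta w_h|\le\big((h+1)^2M_g^2+(h+1)M_\Delta\big)w_h .$$
The bound $w_h(\tau|\theta')\le e^{HM_g\|\theta'-\theta\|}w_h(\tau|\theta)$ justifies differentiating under $P$.

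Under $P$, the sequence $(w_h)_h$ is a martingale with mean one. So $Pw_h=1$, and Assumption 2 gives $Pw_h^2\le W+1$. Now sum over $h$, using $\sum_h\gamma^h(h+1)\le(1-\gamma)^{-2}$ and $\sum_h\gamma^h(h+1)^2\le2(1-\gamma)^{-3}$. For the second moments, use Minkowski's inequality. ∎

*Proof of Proposition 2.* We have $\nabla\log\pi=\nabla\ell-\mathbb E_\pi\nabla\ell$ and $\nabla^2\log\pi=\nabla^2\ell-\mathbb E_\pi\nabla^2\ell-\operatorname{Cov}_\pi(\nabla\ell)$. The covariance is positive semidefinite with trace at most $c_1^2$. ∎

**Lemma 3.** *Under Assumption 1, $\mathcal T_tJ\ge J-\kappa t/2$. With $\bar q(\theta)=Pq(\cdot|\theta)$, we also have*
$$J=\int_0^\infty e^{-\omega t}\,\mathcal T_t\bar q\,dt .$$

*Proof.* Gaussian integration by parts gives $\partial_t\mathcal T_tJ=\frac12\mathcal T_t\Delta J$, which proves the first claim. Since $\bar q=\omega J-\frac12\Delta J$, it also gives $\partial_t(e^{-\omega t}\mathcal T_tJ)=-e^{-\omega t}\mathcal T_t\bar q$. Integrate over $t>0$. ∎

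### A.1 Convergence Analysis of LA-RPO

**Lemma 4.** *In the setting of Theorem 1, let $\mathcal E_k=\hat J_k-J$. There is a random $Z_k\ge0$ with $\lambda_k\mathbb EZ_k\le\alpha^2/9$ such that*
$$|\mathcal E_k(\theta)-\mathcal E_k(\theta_k)|\le\frac{\lambda_k}{10}\|\theta-\theta_k\|^2+Z_k\qquad\text{for all }\theta\in\mathbb R^d .$$

*Proof.* Condition on the earlier batches, which fixes $\theta_k$, and write $b=b_k$. Since $\omega B=\kappa/2$, Proposition 1 gives $Pq^2\le V:=(W+1)\kappa^2$ at every point. Define the bounded function
$$D_t(x)=\hat P_k[q(\cdot|x)]_{b\sqrt t}-\bar q(x).$$
By Lemma 3, $\mathcal E_k=\int_0^\infty e^{-\omega t}\,\mathcal T_tD_t\,dt$.

Fix $t>0$ and put $\chi=n/(b\sqrt t)$. Every real $z$ satisfies $e^{[z]_1}\le1+z+z^2$. Apply this to $z=\pm q/(b\sqrt t)$, take expectations, and multiply over the $n$ independent trajectories. For each fixed $x$, this gives
$$\mathbb E\,e^{\pm\chi D_t(x)}\le\exp\frac{nV}{b^2t}.\tag{2}$$

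Let $X,X'\sim N(\theta_k,tI)$ be independent of each other and of the batch. Set
$$\Gamma_t^\pm=\log\mathbb E_X\exp\Big(\pm\frac\chi2\big(D_t(X)-\mathcal T_tD_t(\theta_k)\big)\Big).$$
Jensen's inequality gives $\Gamma_t^\pm\ge0$. By Jensen's inequality, Cauchy–Schwarz and (2),
$$\mathbb E\,\Gamma^\pm_t\le\log\mathbb E\exp\Big(\pm\frac\chi2\big(D_t(X)-D_t(X')\big)\Big)\le\frac{nV}{b^2t}.$$

The divergence of $N(\theta,tI)$ from $N(\theta_k,tI)$ is $\|\theta-\theta_k\|^2/(2t)$. So Lemma 1 gives, for all $\theta$ at once,
$$|\mathcal T_tD_t(\theta)-\mathcal T_tD_t(\theta_k)|\le\frac{b\|\theta-\theta_k\|^2}{n\sqrt t}+\frac{2b\sqrt t}n(\Gamma_t^++\Gamma_t^-).$$
The last term has mean at most $4V/(b\sqrt t)$. Let $Z_k$ be its integral against $e^{-\omega t}dt$.

Now integrate the inequality, using $\int_0^\infty e^{-\omega t}t^{-1/2}dt\le2/\sqrt\omega$. The coefficient of $\|\theta-\theta_k\|^2$ is at most $2b/(n\sqrt\omega)=\lambda_k/10$, and
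$$\lambda_k\mathbb EZ_k\le\frac{8V\lambda_k}{b\sqrt\omega}=\frac{320(W+1)B\kappa}n\le\frac{\alpha^2}9.\qquad∎$$

*Proof of Theorem 1.* Let $\Phi_0=J$ and $\Phi_k=J-\sum_{j\le k}\lambda_j\|\cdot-\theta_j\|^2$. Put $\lambda_{K+1}=2\lambda_K$ and
$$\delta_k=\sup\Phi_{k-1}-\Phi_{k-1}(\theta_k),\qquad1\le k\le K+1 .$$

*Step 1: the gaps contract.* Since $\Phi_k(\theta_k)=\Phi_{k-1}(\theta_k)$, every $\theta$ satisfies
$$\Phi_k(\theta)-\Phi_k(\theta_k)\le\delta_k-\lambda_k\|\theta-\theta_k\|^2.\tag{3}$$
In particular, a maximizer $\theta^*$ of $\Phi_k$ has $\lambda_k\|\theta^*-\theta_k\|^2\le\delta_k$.

Let $\rho_k=\lambda_k\|\theta_{k+1}-\theta_k\|^2$. The point $\theta_{k+1}$ maximizes $\Phi_k+\mathcal E_k$. Comparing it with $\theta_k$, and using (3) and Lemma 4, gives $-\rho_k/10-Z_k\le\delta_k-\rho_k$. Thus
$$\rho_k\le\tfrac{10}9(\delta_k+Z_k).\tag{4}$$
Comparing it with $\theta^*$ gives
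$$\delta_{k+1}\le\mathcal E_k(\theta_{k+1})-\mathcal E_k(\theta^*)\le\frac{\rho_k+\delta_k}{10}+2Z_k\le\frac{\delta_k}4+\frac{19}9Z_k .$$
We have $\lambda_1\delta_1\le\alpha^2$ and $\frac12+\frac{38}{81}\le1$. By induction, $\lambda_k\mathbb E\delta_k\le\alpha^2$ for all $k\le K+1$.

Now (4) gives $\mathbb E\|\theta_{k+1}-\theta_k\|\le10\alpha/(9\lambda_k)$, so $\mathbb E\|\hat\theta-\theta_k\|\le20\alpha/(9\lambda_k)$. Define
$$U=2\sum_{j\le K}\lambda_j\|\hat\theta-\theta_j\|,\qquad A_k=\sum_{j=k+1}^{K+1}\delta_j .$$
Then $\mathbb EU\le5K\alpha$ and $\lambda_k\mathbb EA_k\le\alpha^2$.

*Step 2: the output nearly maximizes every $\Phi_k$.* We have $\Phi_k(\hat\theta)\ge\Phi_K(\hat\theta)=\sup\Phi_K-\delta_{K+1}$. Also $\sup\Phi_j\ge\Phi_j(\theta_j)=\sup\Phi_{j-1}-\delta_j$ for each $j$. Hence $\Phi_k(\hat\theta)\ge\sup\Phi_k-A_k$. With $r=\|\theta-\hat\theta\|$, expanding the squares gives
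$$J(\theta)-J(\hat\theta)\le A_k+Ur+2\lambda_kr^2,\qquad1\le k\le K.\tag{5}$$

*Step 3: all distances.* Put
$$\Sigma=U+4\alpha+\frac1\alpha\sum_{k\le K}\lambda_kA_k,\qquad\text{so that}\qquad\mathbb E\Sigma\le(6K+4)\alpha .$$
If $r\in[\alpha/\lambda_k,2\alpha/\lambda_k]$, then (5) gives $J(\theta)-J(\hat\theta)\le\Sigma r$. These intervals cover $[r_0,4B/\alpha]$, where $r_0=\alpha/\lambda_K$. The same bound holds for $r>4B/\alpha$, because $|J|\le B$.

It remains to treat $r<r_0$. Since $\lambda_1\ge\kappa/n$, the choice of $K$ ensures $\lambda_K\ge L$, so $Lr_0\le\alpha$. A step of length $r_0$ along the gradient, together with $L$-smoothness, shows that $\|\nabla J(\hat\theta)\|\le\Sigma+\alpha/2$. Smoothness then gives $J(\theta)-J(\hat\theta)\le(\Sigma+\alpha)r$ for $r<r_0$.

Therefore $\mathbb E\,\mathsf S(\hat\theta)\le(6K+5)\alpha\le11K\alpha$. ∎

### A.2 Convergence Analysis of RR-PG

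Let $e_t^j=u_t^j-\nabla J(\theta_t)$ and $E_j=\sum_{t\le n}\mathbb E\|e_t^j\|^2$. These are finite, because $\|u_t^j\|\le4\bar G$.

**Lemma 5.** *In the setting of Theorem 2, $E_1\le3300\,m^2\bar G^2$.*

*Proof.* Let $\mathcal B$ denote all the data, and let $Y=(y_t^j)_{t,j}$. The point $\theta_t$ and the functions $v_t^j$ are determined by the entries of $Y$ before time $t$. Given those entries, $u_t^j$ depends on the data only through $\mathcal B_j$.

*Step 1: information.* Let $\mathbb P$ be the law of $(\mathcal B,Y)$. Let $\mathbb Q_j$ be the law obtained when the mean $u_t^j$ of $y_t^j$ is replaced by $\nabla J(\theta_t)$ for every $t$. Under $\mathbb Q_j$, $Y$ is independent of $\mathcal B_j$. The chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q_j)=\frac{E_j}{2\sigma_j^2}.\tag{6}$$

*Step 2: the last batch.* Here $e_t^m=(\hat P_m-P)g(\cdot|\theta_t)$. Lemma 2 under $\mathbb Q_m$, Lemma 1 and (6) give
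$$\mathbb E\|e_t^m\|^2\le\frac{16\bar G^2}n\Big(\log3+\frac{E_m}{2\sigma_m^2}\Big).$$
Summing over $t$ and using $\sigma_m^2\ge1024\bar G^2$ yields $E_m\le18\bar G^2$.

*Step 3: a potential.* Fix $j<m$, and drop the index $j$ from $v_t$, $\hat P$, $\beta$ and $\sigma$. Let $\psi(x)=\int_0^x[z]_3\,dz$ and
$$\Psi_t=\hat P\psi(v_t)+(\hat P-P)v_t,\qquad\text{so that }\Psi_1=0 .$$
Put $r_t=y_t^{j+1}-y_t^j$. Since $\psi'$ is $1$-Lipschitz,
$$\Psi_{t+1}-\Psi_t\le\beta\langle e_t^j,r_t\rangle+\frac{\beta^2}2\hat P\langle g(\cdot|\theta_t),r_t\rangle^2 .$$
Given the data and the past, $r_t\sim N(e_t^{j+1}-e_t^j,\,3\sigma^2I)$. Since $\beta\bar G^2\le1$, the conditional mean of the right side is at most
$$\beta\langle e_t^j,e_t^{j+1}-e_t^j\rangle+\frac\beta2\|e_t^{j+1}-e_t^j\|^2+\frac32\beta^2\sigma^2\bar G^2
=\frac\beta2\big(\|e_t^{j+1}\|^2-\|e_t^j\|^2\big)+\frac32\beta^2\sigma^2\bar G^2 .$$
Summing over $t$ and using $n\beta\sigma^2=1024m$ gives
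$$E_j\le E_{j+1}+3072\,m\bar G^2-\frac2\beta\,\mathbb E\Psi_{n+1}.\tag{7}$$

Write $v=v_{n+1}$, $\bar v=[v]_3$ and $\tilde v=|v-\bar v|$. Since $\psi(v)=\bar v^2/2+3\tilde v$,
$$-\Psi_{n+1}\le\underbrace{(P-\hat P)\bar v-\tfrac12\hat P\bar v^2}_{T_1}+\underbrace{P\tilde v-2\hat P\tilde v}_{T_2}.\tag{8}$$

*Step 4: the term $T_1$.* For $|x|\le\frac12$ we have $e^{-x-x^2}\le1-x$. Hence $e^{-(\bar v+\bar v^2/2)/6}\le1-\bar v/6$. Under $\mathbb Q_j$ the function $\bar v$ is independent of $\mathcal B_j$, so
$$\mathbb E_{\mathbb Q_j}\big[e^{nT_1/6}\,\big|\,Y\big]\le\big(e^{P\bar v/6}(1-P\bar v/6)\big)^n\le1 .$$
Lemma 1 and (6) now give
$$\mathbb ET_1\le\frac{3E_j}{n\sigma^2}.\tag{9}$$

*Step 5: the term $T_2$.* Let $\tau'\sim P$ be a fresh trajectory. Let $\mathcal B'$ be the data with the first element of $\mathcal B_j$ replaced by $\tau'$. Write $\mathbb P_{\mathcal B}$ for the law of $Y$ given the data $\mathcal B$. The algorithm is symmetric in the elements of $\mathcal B_j$, so
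$$\mathbb E\,P\tilde v=\mathbb E_{\mathcal B,\tau'}\,\mathbb E_{Y\sim\mathbb P_{\mathcal B}}\,\tilde v(\tau'),\qquad\mathbb E\,\hat P\tilde v=\mathbb E_{\mathcal B,\tau'}\,\mathbb E_{Y\sim\mathbb P_{\mathcal B'}}\,\tilde v(\tau').$$
Let $\Lambda=d\mathbb P_{\mathcal B}/d\mathbb P_{\mathcal B'}$. The part of the first expectation on $\{\Lambda\le2\}$ is at most twice the second expectation. By Cauchy–Schwarz, with $Y\sim\mathbb P_{\mathcal B}$,
$$\mathbb ET_2\le\big(\mathbb E\,v(\tau')^2\big)^{1/2}\Pr(\Lambda>2)^{1/2}.$$

We first bound the probability. Let $z_t$ be the value of $u_t^j$ under $\mathcal B$ minus its value under $\mathcal B'$, both computed from the same past of $Y$. Then $\|z_t\|\le8\bar G/n$, so $\sum_t\|z_t\|^2/\sigma^2\le1/(16m)$. Moreover
$$\log\Lambda=\sum_t\frac{\langle z_t,\xi_t^j\rangle}\sigma+\sum_t\frac{\|z_t\|^2}{2\sigma^2}.$$
The event $\Lambda>2$ forces the first sum to exceed $\frac12$. That sum is a martingale with conditionally Gaussian increments and total conditional variance at most $1/(16m)$. The Chernoff bound gives $\Pr(\Lambda>2)\le e^{-2m}\le n^{-2}$.

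Next, $v(\tau')=\beta\sum_t\langle g(\tau'|\theta_t),r_t\rangle$. Split $r_t$ into its conditional mean, which has norm at most $8\bar G$, and its Gaussian part. Since $j<m$, we have $\sigma^2\le1024m\bar G^2$. Using also $m\le n$,
$$\big(\mathbb E\,v(\tau')^2\big)^{1/2}\le\beta\big(8n\bar G^2+\sqrt{3n}\,\sigma\bar G\big)\le64\,n\beta\bar G^2 .$$
Hence
$$\mathbb ET_2\le64\beta\bar G^2.\tag{10}$$

*Step 6: the recursion.* Combining (7)–(10),
$$\Big(1-\frac6{1024m}\Big)E_j\le E_{j+1}+3200\,m\bar G^2 .$$
Unroll this from $E_m\le18\bar G^2$. Bernoulli's inequality gives
$$E_1\le\Big(1-\frac6{1024}\Big)^{-1}\big(18+3200\,m(m-1)\big)\bar G^2\le3300\,m^2\bar G^2.\qquad∎$$

*Proof of Theorem 2.* Let $\mathbb E_t$ denote expectation given the data and the past. Apply Lemma 3, and then $L$-smoothness with $\eta\le1/L$:
$$\mathbb E_tJ(\theta_{t+1})\ge J(\theta_t+\eta u_t^1)-\frac{\kappa\eta^2\sigma_1^2}2\ge J(\theta_t)+\frac\eta2\big(\|\nabla J(\theta_t)\|^2-\|e_t^1\|^2\big)-\frac{\kappa\eta^2\sigma_1^2}2 .$$
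Summing over $t$ and using $|J|\le B$ gives
$$\sum_{t\le n}\mathbb E\|\nabla J(\theta_t)\|^2\le\frac{4B}\eta+1024\,m\bar G^2\kappa\eta+E_1 .$$
For the stated $\eta$, the first two terms total at most $4BL+128\bar G\sqrt{mB\kappa}$. Lemma 5 bounds the third. Divide by $n$. ∎

### A.3 Lower Bounds

*Proof of Theorem 3.* Both parts use the same family of MDPs, indexed by $z\in\{\pm1\}^p$. Let $\delta=\frac14\sqrt{p/N}$, where $p\le N$.

The initial state $i$ is uniform on $\{1,\dots,p\}$ and gives reward $0$. Action $a\in\{\pm1\}$ leads to one of two terminal states, with reward $\pm1$ and probability $(1\pm\delta az_i)/2$ respectively. The policy is uniform at terminal states. At initial states it is
$$\pi_\theta(a|i)=\frac12+\frac a4\varphi_i(\theta),\qquad|\varphi_i|\le1 .$$
Then $J(\theta)=\frac{\delta}{4p}\langle z,\varphi(\theta)\rangle$. In both choices of $\varphi$ below, each $\varphi_i$ has gradient and Hessian bounded by absolute constants. The stated bounds on the class follow, with $\mu$ uniform.

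Suppose $z$ and $z'$ differ only in coordinate $i$. Whatever the action, a visit to $i$ contributes divergence $\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2$, and the expected number of visits is $N/p$. By Pinsker's inequality, the two laws of the whole interaction are within total variation distance $\sqrt{3/32}<\frac13$.

*Part 1.* Take $p=2$, $\varphi=(\cos\theta,\sin\theta)$ and $z=(1,\pm1)$. Then $J'_\pm=\frac\delta8(-\sin\theta\pm\cos\theta)$, so $|J'_+|+|J'_-|\ge\delta/8$ everywhere. The two expected errors therefore sum to at least $\frac23\cdot\frac\delta8$, and one of them is at least $\delta/24$.

*Part 2.* Take $p=d$. Let $\mathcal X$ be a maximal $10$-separated subset of $\mathbb R^d$. By comparing volumes, the ball of radius $4$ about the origin contains $2^d$ points at mutual distance at least $2$. Label them $o_e$, for $e\in\{\pm1\}^d$, and define
$$\varphi(\theta)=\sum_{x\in\mathcal X}\ \sum_{e\in\{\pm1\}^d}e\,\big(1-\|\theta-x-o_e\|^2\big)_+^3 .$$
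At most one term is nonzero at any point. Every $\hat\theta$ lies within distance $14$ of some point $x+o_z$, at which $J=\delta/4$. Hence
$$\mathsf S(\hat\theta)\ge\frac\delta{56\,d}\sum_{i\le d}\big(1-z_i\varphi_i(\hat\theta)\big).$$
For uniform $z$, the total variation bound gives $\mathbb E[z_i\varphi_i(\hat\theta)]\le\frac13$. So some $z$ has $\mathbb E\,\mathsf S(\hat\theta)\ge\delta/84$, which is at least $c\sqrt{M_\Delta/N}$. ∎
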